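\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Exact Markov Chain Implementations of the Exponential Mechanism with a Runtime Announced in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perfect sampling removes the approximation error from the exponential mechanism, but the time at which a perfect sampler stops can disclose confidential data. On continuous spaces, existing remedies need an intractable acceptance probability or take time exponential in the dimension. We construct an exact sampler that draws its runtime from a public distribution before reading the data. Releasing the runtime together with the output adds at most $\eta$ to the pure privacy budget. Given a Metropolis--Hastings chain with spectral gap $\gamma$, proposal density at most $M$, and scaled loss in $[0,R]$, the expected runtime is $O(\gamma^{-1}(R+\log M+\log(1/\eta)))$. We prove that the dependence on $\gamma$, $R$ and $\eta$ is optimal. For convex Lipschitz losses, polynomially many loss evaluations suffice in expectation, and the output and runtime are jointly $\epsilon$-DP with no extra budget. Our runtime has a heavy tail, and we show that a data-independent runtime with an exponential moment must have mean at least $e^R-1$, even for rapidly mixing chains.
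\end{abstract}

\section{Introduction}
\subsection{Problem setup}

An implementation of the exponential mechanism \cite{mt} should have the prescribed output law, should be fast whenever Markov chain Monte Carlo (MCMC) is fast, and should remain differentially private (DP) when its runtime is observed. Seeman, Reimherr and Slavkovi\'c \cite{srs} approached the first goal by adding an artificial atom at a minimizer of the loss. Their main theorem bounds the expected number of proposals by
\begin{equation}\label{eq:srs}
\frac{48}{k^2(1-k)^2\inf_y p_{\mathrm{Accept}}(y)},
\end{equation}
where $k$ is the weight of the atom and $p_{\mathrm{Accept}}(y)$ is the Metropolis acceptance probability at $y$. A corollary adds a delay intended to make the law of the runtime independent of the data.

Three difficulties remain. First, with independent uniform proposals, \eqref{eq:srs} has the order of the cost of rejection sampling, which is typically exponential in the dimension. Local proposals make the expression small, but the bound can then fail (Appendix \ref{app:local}). Second, the delay uses the exact value of $\inf_y p_{\mathrm{Accept}}(y)$, which is rarely computable. Third, a runtime with a data-independent law can still leak information when it is observed together with the output. This paper resolves all three for chains with a known spectral gap.

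\subsection{Contributions}

We introduce \texttt{ClockPerfect}, a sampler whose runtime can be published before it starts.
\begin{enumerate}
\item It samples the exponential mechanism exactly, protects the output and runtime jointly, and has expected runtime of the order of the usual spectral bound on burn-in (Theorem \ref{thm:main}). It needs no minimizer, normalizing constant or convexity.
\item We prove matching lower bounds. We also show that geometric runtimes, and all others with an exponential moment, cannot benefit from rapid mixing (Theorem \ref{thm:lower}).
\item For convex Lipschitz losses on any convex body, we obtain joint $\epsilon$-DP with polynomially many loss evaluations in expectation (Corollary \ref{cor:convex}). This covers both examples of \cite{srs}.
\end{enumerate}

\subsection{Related literature}

The sampler of \cite{srs} builds on the atomic regeneration method of Lee, Doucet and \L atuszy\'nski \cite{ldl}, whose cost is the inverse of a minorization constant. Awan and Rao \cite{ar} give exact rejection samplers with data-independent runtime. These use a known acceptance probability, a squeeze function or an adaptive grid, and in general they scale exponentially with the dimension. Ratliff and Vadhan \cite{rv} give a general framework for timing privacy. For convex losses, pure DP is available in polynomial time if one accepts a perturbed output law \cite{bst,mv}. Recent high-accuracy samplers \cite{lc,ccrz} are much faster on smooth targets, but also have nonzero error.

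The closest construction is that of G\"obel, Liu, Manurangsi and Pappik \cite{glmp}. On a finite space they run a chain for a fixed time and, with very small probability, instead sample a correction found by exhaustive computation. We borrow this two-branch design. They list continuous spaces as a research direction. There the correction cannot be computed from finitely many evaluations, and our problem is to sample it without any data-dependent stopping rule.

For this we use Bernoulli factories. The original factory of Keane and O'Brien \cite{ko} already chooses its number of flips in advance. Our Lemma \ref{lem:magnify} is a quantitative version, combining randomized telescoping \cite{mcleish,rg} with corrected Bernstein approximations in the spirit of Holtz, Nazarov and Peres \cite{hnp}. Our lower bounds use the polynomial method and the link between exponential tails and analyticity found by Nacu and Peres \cite{np}.

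\section{Methods}
\subsection{Notation}

Let $\Y\subset\mathbb{R}^d$ be compact and let $\nu$ be a nonatomic probability measure on $\Y$. A mechanism is $\epsilon$-DP if the probability of every event changes by a factor of at most $e^\epsilon$ between adjacent databases $X,X'\in\mathcal{X}^n$. For a loss $L_X$ of sensitivity $\Delta_L$, put $V_X=\epsilon L_X/(2\Delta_L)$. The exponential mechanism is the $\epsilon$-DP family
$$
\mu_X(dy)=f_X(y)\,\nu(dy),\qquad f_X=e^{-V_X}/Z_X,\qquad Z_X=\int e^{-V_X}\,d\nu .
$$
We drop the subscript $X$ when the database is fixed.

Let $q(x,\cdot)$ be a proposal density with respect to $\nu$. It may depend on $X$ and need not be symmetric. If its mass is less than one, the remainder counts as a rejection. The Metropolis--Hastings kernel is
$$
P(x,dz)=a(x,z)\nu(dz)+r(x)\delta_x(dz),\qquad
a(x,z)=\min\{q(x,z),\,q(z,x)e^{V(x)-V(z)}\},
$$
where $r(x)$ is the rejection probability. Write $\Pi\varphi=\int\varphi\,d\mu$.

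\begin{assumption}\label{as:main}
There are public constants $R\ge1$, $M\ge1$ and $\gamma\in(0,1/2]$ such that, for every database,
$$
0\le V\le R,\qquad q\le M,\qquad \|P-\Pi\|_{L^2(\mu)}\le1-\gamma .
$$
\end{assumption}

For example, the proposal $q\equiv1$ has $a(x,z)\ge e^{-V(z)}$. Hence $P-Z\Pi$ is $1-Z$ times a $\mu$-invariant Markov kernel, and
\begin{equation}\label{eq:indep}
\|P-\Pi\|_{L^2(\mu)}\le 1-Z\le1-e^{-R}\qquad\text{when }q\equiv1 .
\end{equation}

Runtime is the number of \emph{operations}: evaluations of $V$ or $q$, and draws from $\nu$ or the proposal. One transition takes $O(1)$ operations. As in \cite{srs,ar}, real arithmetic is exact. All constants in $O(\cdot)$ are absolute.

\begin{definition}[Scheduled procedure]
A procedure is \emph{scheduled} if it first draws a discrete random variable $S$, its schedule, whose law depends on neither the database nor the procedure's input point, and then performs exactly $N(S)$ operations for a public function $N$.
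\end{definition}

An upper bound $N(S)$ is enough, since dummy operations can be added. Scheduled procedures compose. If a schedule determines which scheduled subroutines are called, their schedules can all be drawn independently at the start. Each call's schedule is then independent of that call's input, which comes from earlier calls.

\subsection{Properties of scheduled procedures}

We need three lemmas, proved in Appendix \ref{app:lemmas}. The first is the squeeze method of \cite{ar}, with a margin that controls the output given the schedule.

\begin{lemma}[Scheduled rejection]\label{lem:reject}
Suppose a scheduled trial returns $(Y,W)$ with $W\in[2c,1]$, where $c>0$ is public. The law proportional to $\E[W;\,Y\in\cdot\,]$ has a scheduled sampler using $1/c$ trials on average. If the law of $Y$ given any trial schedule is at most $A\nu$, then the law of the output given any schedule is at most $(A/c)\nu$.
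\end{lemma}

Taking $Y\sim\nu$, $W=e^{-V(Y)}$ and $c=e^{-R}/2$ gives an exact sampler for $\mu$, which we call \texttt{Slow}. Its expected runtime is $O(e^R)$, and its output law given its schedule is at most $2e^R\nu$.

The second lemma turns a promise that a mean is small into an unbiased estimator that is \emph{always} small.

\begin{lemma}[\texttt{Magnify}]\label{lem:magnify}
For public $p_0\in[0,1]$ and $\delta\in(0,1]$, there is a procedure that draws a number of flips in advance, with mean $O(\delta^{-2})$, flips a coin of unknown bias $p$ that many times, and returns $W$ such that:
\begin{enumerate}
\item $|W|\le4\delta$ always;
\item $\E W=p-p_0$ whenever $|p-p_0|\le\delta$.
\end{enumerate}
\end{lemma}

The third lemma supplies the promise. Put
$$
\lambda=1-\gamma,\qquad B=Me^R,\qquad \kappa(x,z)=a(x,z)/f(z),\qquad \kappa_z=\kappa(\cdot,z).
$$
The function $\kappa$ is symmetric and bounded by $B$. Splitting a path at its last accepted proposal gives
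\begin{equation}\label{eq:split}
P^t(x,dz)=r(x)^t\delta_x(dz)+p_t(x,z)\mu(dz),\qquad
p_t(x,z)=\sum_{j=0}^{t-1}(P^j\kappa_z)(x)\,r(z)^{t-1-j}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Under Assumption \ref{as:main}, the set $\Y_0=\{x:r(x)\le\lambda\}$ has $\mu(\Y_0)=1$, and
$$
|p_t(x,z)-1|\le2t^2B\lambda^{t-2}\qquad(x,z\in\Y_0,\ t\ge2).
$$
For all $x,z$, coins with biases $r(x)^t$ and $p_t(x,z)/(tB)$ can be flipped in $O(t)$ operations in the worst case.
\end{lemma}

\subsection{Private sampling on a public schedule}

\begin{theorem}[\texttt{ClockPerfect}]\label{thm:main}
Suppose Assumption \ref{as:main} holds and let $\eta\in(0,1]$. There is a scheduled algorithm, with schedule $S$, runtime $N=N(S)$ and output $Y$, such that for every database $X$:
\begin{enumerate}
\item $Y$ has law exactly $\mu_X$.
\item For every possible schedule $s$ and every measurable $A$,
\begin{equation}\label{eq:close}
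e^{-\eta/2}\mu_X(A)\le\p(Y\in A\mid S=s)\le e^{\eta/2}\mu_X(A).
\end{equation}
Consequently $(Y,S,N)$ is $(\epsilon'+\eta)$-DP whenever $\{\mu_X\}$ is $\epsilon'$-DP.
\item The expected runtime satisfies
$$
\E[N]=O\!\left(\frac{R+\log M+\log(1/\eta)}{\gamma}\right).
$$
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (the complete proof is in Appendix \ref{app:main})]
Run the chain from $\nu$ for three blocks of $T$ steps. The resulting density $h$ with respect to $\mu$ satisfies $h-1=(P^T-\Pi)^3(1/f)$. By Lemma \ref{lem:kernel}, the kernel of $P^T-\Pi$ has size at most $K^{-3}$, where $K=TB$. \texttt{Magnify} estimates it within that range using $O(K^8)$ flips. Over three blocks the ranges multiply while the costs add, so $h-1$ has an unbiased estimator of range $O(e^RK^{-9})$, still using $O(K^8)$ flips. A correction branch taken with probability of the order of this range cancels the error of the chain, and contributes $O(1)$ to the expected runtime. A final run of fixed length preserves $\mu$ and gives \eqref{eq:close}.
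\end{proof}

To specify the algorithm, let $T\ge4$ and $t\ge2$ be the least integers with
\begin{equation}\label{eq:params}
2T^5B^4\lambda^{T-2}\le1,\qquad 5t^2B^2\lambda^{t-2}\le\eta/4,
\end{equation}
and set $K=TB$ and $\zeta=1024\,e^RK^{-9}$. Since $K\ge4e^R$, we have $\zeta<1$.

\begin{algo}[\texttt{SignedStep}$(x)$]\label{alg:step}
Flip a fair coin and return $(x',W)$, defined as follows.
\begin{itemize}
\item Heads: set $x'=x$. Let $W$ be twice the output of \texttt{Magnify} for the coin $r(x)^T$, with $p_0=0$ and $\delta=K^{-3}$.
\item Tails: draw $x'$ with \texttt{Slow}. Let $W$ be $2K$ times the output of \texttt{Magnify} for the coin $p_T(x,x')/K$, with $p_0=1/K$ and $\delta=K^{-4}$.
\end{itemize}
\end{algo}

\begin{algo}[\texttt{ClockPerfect}]\label{alg:main}\leavevmode
\begin{enumerate}
\item With probability $1-\zeta$, draw a point from $\nu$, run $3T$ transitions, and call the result $Y^*$.
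\item Otherwise obtain $Y^*$ from Lemma \ref{lem:reject}, with $c=1/6$ and the following trial.
\begin{enumerate}
\item Draw $x_0$ with \texttt{Slow}. For $i=1,2,3$, let $(x_i,W_i)=\texttt{SignedStep}(x_{i-1})$.
\item Draw $\xi\sim\nu$ and set $U=W_1W_2W_3\,e^{V(x_3)-V(\xi)}$.
\item Return the point $x_0$ with weight $\frac23\bigl(1-(1-\zeta)U/\zeta\bigr)$.
\end{enumerate}
\item Run $t$ transitions from $Y^*$ and release the result $Y$.
\end{enumerate}
\end{algo}

Two remarks are in order. First, except with probability $\zeta$, the algorithm is ordinary MCMC of fixed length. Second, a data-independent runtime does not by itself give joint privacy. Consider the construction of \texttt{Slow} with no margin, that is, with $c=e^{-R}$. Given $i$ trials, its output density on $\{V=R\}$ tends to zero as $i\to\infty$, provided $\nu(V<R)>0$. If an adjacent database has $V<R$ on that set, its density there has a positive limit. The joint privacy loss is then unbounded.

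We next show that the cost in Theorem \ref{thm:main} is necessary. Take $\Y=[0,1]$ with $\nu$ uniform and $q\equiv1$, and let
$$
\mathcal{V}(\gamma,R)=\Bigl\{V:[0,1]\to[0,R]\text{ measurable}:\ V(0)=0,\ \int e^{-V}d\nu\ge\gamma\Bigr\}.
$$
By \eqref{eq:indep}, every member satisfies Assumption \ref{as:main} with $M=1$, and a minimizer is known. Every member $V$ also occurs in an $\epsilon$-DP exponential mechanism contained in the class: take $V_X=\overline{X}\,V$ with $X\in\{0,1\}^n$ and $n\ge2R/\epsilon$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma\le1/2$ and $R\ge2\log(1/\gamma)$. Consider a sampler that accesses $V$ only by evaluation and is exact on $\mathcal{V}(\gamma,R)$. Suppose its almost surely finite runtime $N$ has the same law throughout this class. It need not be scheduled.
\begin{enumerate}
\item $\E[N]+1\ge R/(4\gamma)$.
\item If \eqref{eq:close} holds with $N$ in place of $S$, for some $\eta\in(0,1]$, then almost surely
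$$N+1\ge\frac1{36\gamma}\log\frac1{20\eta}.$$
In particular, $N$ cannot be exactly independent of the output for every $V$ in the class.
\item If $\E[e^{\theta N}]<\infty$ for some $\theta>0$, then $\E[N]+1\ge e^R$.
\item If the sampler is ordinary rejection sampling, accepting $y\sim\nu$ with probability $e^{-V(y)}$, followed by any delay, then $\E[N]\ge e^R$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 show that Theorem \ref{thm:main} is optimal up to an absolute constant when $R\ge2\log(1/\gamma)$ and $\log M=O(R)$. Part 4 shows that the guarantee cannot in general be obtained by delaying a fast exact sampler. Rejection sampling needs at most $1/\gamma$ proposals on average on this class, yet equalizing its runtime costs $e^R$.

For Lipschitz losses the exponential mechanism leaves a small part of its budget unused. Our cost is logarithmic in $1/\eta$, so this part can pay for the runtime.

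\begin{corollary}[Convex losses]\label{cor:convex}
Let $\Y$ be a convex body of diameter at most $D$ and let $\nu$ be uniform. Suppose every $V_X$ is convex and $G$-Lipschitz, with $GD\ge1$. There is a scheduled algorithm with $Y\sim\mu_X$ exactly, such that $(Y,S,N)$ is $\epsilon$-DP and
$$
\E[N]=O\Bigl(d\,G^2D^2\bigl[GD+d\log\bigl(2dGD(1+1/\epsilon)\bigr)\bigr]\Bigr).
$$
\end{corollary}

\section{Examples}

We revisit the two mechanisms studied in \cite{srs}. The notation $\widetilde O$ hides the logarithm in Corollary \ref{cor:convex}.

\subsection{The $d$-dimensional mean: exponential versus polynomial cost}

Let $\Y=[0,1]^d$ and $V_X(y)=\frac{\epsilon n}{2d}\|y-\overline X\|_1$, with $\epsilon n\ge2$. This product target can be sampled directly, so it serves only to compare generic methods. With uniform proposals,
$$
\inf_y p_{\mathrm{Accept}}(y)=Z_X\le\bigl(4d/(\epsilon n)\bigr)^d,
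$$
so \eqref{eq:srs} exceeds $(\epsilon n/(4d))^d$ for every database. Here $GD=\epsilon n/2$, and Corollary \ref{cor:convex} gives $\widetilde O(d(\epsilon n)^2(\epsilon n+d))$ operations, with joint $\epsilon$-DP.

\subsection{Ridge regression: a nonsmooth target with dependent coordinates}

Take a design $X\in[-1,1]^{n\times d}$, responses $z\in[-1,1]^n$, a penalty $\lambda_0\ge0$, and $\Y=\{\|y\|_1\le b\}$. The $K$-norm gradient mechanism in \cite{srs} has
$$
V_X(y)=\frac{\epsilon}{4(1+b)d}\bigl\|(X^\top X+\lambda_0I)y-X^\top z\bigr\|_1 .
$$
This function is convex. Since $\|X^\top X\|_{\mathrm{op}}\le nd$ and $D=2b$, we may take $GD=\max\{1,\epsilon(nd+\lambda_0)/(2\sqrt d)\}$. For $\lambda_0\le nd$ and $\epsilon n\ge\sqrt d$, Corollary \ref{cor:convex} gives $\widetilde O(d^{5/2}(\epsilon n)^3)$ operations. The loss need not vanish anywhere on $\Y$.

\section{Discussion}

An exact output law and a private runtime are compatible with the efficiency of MCMC. Under Assumption \ref{as:main}, their price is the relaxation time multiplied by the range of the scaled loss and two logarithmic terms, and the lower bounds show where that price comes from.

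\subsection{Limitations}

We require public bounds on the spectral gap, the loss and the proposal density, which \cite{srs} does not. Appendix \ref{app:local} shows that acceptance probabilities alone cannot replace such information. If the gap bound is wrong, the runtime is still data-independent, but exactness and joint privacy may fail.

Our runtime counts operations. A physical implementation must also make each operation take data-independent time and must handle finite precision. In Corollary \ref{cor:convex}, drawing from the proposal and evaluating its density involve Gaussians truncated to $\Y$. These computations do not use the loss, but we do not bound their cost on a general body. On a box they reduce to one dimension.

Finally, the correction branch is very rare and very long, and our runtime has infinite variance. A user who declines long schedules keeps pure DP, by \eqref{eq:close}, but loses exactness.

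\subsection{Future research}

Theorem \ref{thm:lower} rules out exponential moments but leaves room for lighter tails than ours. We also do not know whether the term $\log M$ is necessary. Our hard instances are not convex, and we expect the exponents in Corollary \ref{cor:convex} to be improvable.

\appendix
\section{Proofs}

\subsection{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:reject}]
Accepting a trial with probability $W$ is equivalent to the following rule: accept if an independent $c$-coin shows heads, and otherwise accept with probability $(W-c)/(1-c)$. Draw the index $I$ of the first head in advance, together with $I$ trial schedules. Run all $I$ trials and output the first accepted point. This has the output law of ordinary rejection sampling, and $\E I=1/c$.

Given the schedule, the trials are independent. Each is accepted with probability at least $c$, because $W\ge2c$. The probability that the first $i-1$ trials are rejected and the $i$th point lies in a set $E$ is therefore at most $(1-c)^{i-1}A\nu(E)$. Sum over $i$.
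\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:magnify}]
Fix a $C^4$ function $\psi:\mathbb{R}\to[-1,1]$ with bounded derivatives and with $\psi(u)=u/2$ on $[-1,1]$. Put $F(x)=\psi((x-p_0)/\delta)$. Choose $A\ge1$ with $A=O(1/\delta)$ and $|F^{(j)}|\le A^j$ for $j\le4$. On $[0,1]$ define
$$
\phi(x)=\tfrac12x(1-x)F''(x),\qquad F_n(x)=F(x)-\phi(x)/n .
$$
Then $|\phi|\le A^2/8$ and $|\phi''|\le A^2+A^3+A^4/8\le17A^4/8$.

Let $\bar p_n$ be the mean of the first $n$ flips, and set
$$
D_n(x)=F_{2n}(x)-\E[F_n(\bar p_n)\mid\bar p_{2n}=x].
$$
The conditional law is hypergeometric, so $D_n$ is an explicit finite sum that does not involve $p$. Given $\bar p_{2n}=x$, the variable $\xi=\bar p_n-x$ is symmetric, as one sees by exchanging the two halves of the sample. Also
$$
\E\xi^2=\frac{x(1-x)}{2n-1}\le\frac1{4n},\qquad \E\xi^4\le\frac1{n^2}.
$$
The last bound holds for a binomial mean, and sampling without replacement can only reduce the expectation of a convex function of the sum \cite[Theorem 4]{hoeffding}. Taylor's theorem gives
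$$
\Bigl|\E F(x+\xi)-F(x)-\frac{\phi(x)}{2n-1}\Bigr|\le\frac{A^4}{24n^2},\qquad
|\E\phi(x+\xi)-\phi(x)|\le\frac{17A^4}{64n}.
$$
Hence, for every possible $x$,
$$
|D_n(x)|\le\frac{|\phi(x)|}{2n(2n-1)}+\frac{A^4}{24n^2}+\frac{17A^4}{64n^2}\le\frac{A^4}{2n^2}.
$$

Let $n_j=2^j\lceil A^2\rceil$ and draw $J$ with $\p(J=j)=\frac34 4^{-j}$ for $j\ge0$. Make $2n_J$ flips; the mean of this number is $3n_0$. Set
$$
W'=F_{n_0}(\bar p_{n_0})+\tfrac43\,4^J D_{n_J}(\bar p_{2n_J}).
$$
Then $|W'|\le1+\frac18+\frac23<2$. Its expectation telescopes to $\lim_j\E F_{n_j}(\bar p_{n_j})=F(p)$. Return $W=2\delta W'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Inner products are taken in $L^2(\mu)$. Suppose $\mu(r\ge\lambda+\delta)>0$ for some $\delta>0$. As $\mu$ is nonatomic, this set has a subset $A$ with $0<\mu(A)<\delta$. Then
$$
(\lambda+\delta)\mu(A)\le\langle 1_A,P1_A\rangle\le\mu(A)^2+\lambda\mu(A),
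$$
a contradiction. Thus $\mu(\Y_0)=1$.

Fix $x,z\in\Y_0$. Iterating $(P\varphi)(x)=r(x)\varphi(x)+\langle\kappa_x,\varphi\rangle$ in \eqref{eq:split} gives
$$
p_t(x,z)=\kappa(x,z)\sum_{i+j=t-1}r(x)^ir(z)^j+\sum_{i+j+l=t-2}r(x)^ir(z)^j\langle\kappa_x,P^l\kappa_z\rangle ,
$$
with nonnegative indices. The first term is at most $tB\lambda^{t-1}$. Since $\Pi\kappa_x=1-r(x)$ and $\|\kappa_x\|_2^2\le B$,
$$
\bigl|\langle\kappa_x,P^l\kappa_z\rangle-(1-r(x))(1-r(z))\bigr|\le B\lambda^l .
$$
The second term is therefore within $\frac12t(t-1)B\lambda^{t-2}$ of
$$
\sum_{i+j\le t-2}(1-r(x))r(x)^i\,(1-r(z))r(z)^j .
$$
This sum falls short of $1$ by $r(x)^{t-1}+\sum_{i\le t-2}(1-r(x))r(x)^ir(z)^{t-1-i}$, which is at most $t\lambda^{t-1}$. The three errors total at most $2t^2B\lambda^{t-2}$.

For the coin $r(x)^t$, check whether $t$ independent proposals from $x$ are all rejected. For the coin $p_t(x,z)/(tB)$, choose $j$ uniformly in $\{0,\dots,t-1\}$, run $j$ transitions from $x$ to a point $y$, and draw $\xi\sim\nu$. Report heads if a coin of bias $a(y,z)e^{V(z)-V(\xi)}/B\le1$ and a coin of bias $r(z)^{t-1-j}$ both show heads. Since $\E e^{V(z)-V(\xi)}=1/f(z)$, the claim follows from \eqref{eq:split}.
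\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

If $\gamma<e^{-R}$, replace the proposal by $q\equiv1$ and use $M=1$ and $\gamma=e^{-R}$, as \eqref{eq:indep} allows. This only strengthens the claimed bound. We may thus assume $\log(1/\gamma)\le R$, and we run Algorithm \ref{alg:main}.

\paragraph{The signed step.}
By \eqref{eq:params} and Lemma \ref{lem:kernel}, for $x,z\in\Y_0$,
$$
r(x)^T\le K^{-3},\qquad |p_T(x,z)-1|\le K^{-3}.
$$
Let $x\in\Y_0$. In Algorithm \ref{alg:step}, almost surely $x'\in\Y_0$, so the promise of Lemma \ref{lem:magnify} holds in either branch. Thus $|W|\le8K^{-3}$, and for bounded $\varphi$,
\begin{equation}\label{eq:signed}
\E[W\varphi(x')]=r(x)^T\varphi(x)+\int(p_T(x,z)-1)\varphi(z)\,\mu(dz)=(P^T-\Pi)\varphi(x).
\end{equation}

\paragraph{Exactness.}
Let $h_0=d\nu/d\mu=Ze^V\le e^R$. By reversibility, the output of step 1 has density $h=P^{3T}h_0$ with respect to $\mu$. Since $P\Pi=\Pi P=\Pi$ and $\Pi h_0=1$,
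$$
h-1=(P^T-\Pi)^3h_0 .
$$
In step 2, averaging over $\xi$ replaces $e^{V(x_3)-V(\xi)}$ by $h_0(x_3)$. Three applications of \eqref{eq:signed} now give
$$
\E[U\mid x_0]=h(x_0)-1\quad\text{a.s.},\qquad |U|\le512e^RK^{-9}=\zeta/2 .
$$
So the trial's weight lies in $[1/3,1]$, as Lemma \ref{lem:reject} requires. Its conditional mean is $\frac23\tilde h(x_0)$, where
$$
\tilde h=1-\frac{1-\zeta}{\zeta}(h-1).
$$
Because $x_0\sim\mu$ and $\Pi\tilde h=1$, step 2 has output law $\tilde h\mu$. Now $(1-\zeta)h+\zeta\tilde h=1$, so $Y^*\sim\mu$. Step 3 applies a deterministic number of $\mu$-invariant transitions, and hence $Y\sim\mu$.

\paragraph{The schedule.}
Let $S$ consist of the choice between steps 1 and 2, the fair coins of Algorithm \ref{alg:step}, the indices $I$ in all uses of Lemma \ref{lem:reject}, and the indices $J$ in all uses of Lemma \ref{lem:magnify}. Its law depends only on $R$, $M$ and $\gamma$. Every transition, and every flip in Lemma \ref{lem:kernel}, has a public worst-case cost. The algorithm is therefore scheduled.

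\paragraph{Joint privacy.}
Fix $S=s$ and let $g$ be the conditional density of $Y^*$ with respect to $\mu$. In step 1, $g=h\le e^R$. In step 2, each $x_0$ has conditional law at most $2e^R\nu$, so Lemma \ref{lem:reject} bounds the conditional law of $Y^*$ by $12e^R\nu$. In both cases $g\le12e^{2R}$. By \eqref{eq:split}, the conditional density of $Y$ with respect to $\mu$ is
$$
r(y)^tg(y)+\int g(x)p_t(x,y)\,\mu(dx).
$$
For $y\in\Y_0$, this differs from $1$ by at most
$$
12e^{2R}\lambda^t+2t^2B\lambda^{t-2}\le5t^2B^2\lambda^{t-2}\le\eta/4 .
$$
Since $[1-\eta/4,1+\eta/4]\subset[e^{-\eta/2},e^{\eta/2}]$, we obtain \eqref{eq:close}. For adjacent databases, the conditional laws of $Y$ given $S=s$ are then within a factor $e^{\epsilon'+\eta}$. The law of $S$ is the same for both, which proves joint privacy.

\paragraph{Runtime.}
Using $\lambda\le e^{-\gamma}$ and $u^5e^{-\gamma u/2}\le(10/\gamma)^5$ in \eqref{eq:params},
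$$
T+t=O\Bigl(\gamma^{-1}\log\frac{B}{\gamma\eta}\Bigr)=O\bigl(\gamma^{-1}(R+\log M+\log(1/\eta))\bigr).
$$
Step 2 makes six trials on average. Each makes at most four calls to \texttt{Slow} and three calls to \texttt{Magnify}, and so has expected cost $O(e^R+TK^8)=O(TK^8)$. The contribution of step 2 to $\E[N]$ is thus $O(\zeta TK^8)=O(Te^R/K)=O(1)$. Hence $\E[N]=O(T+t)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $\omega_n=\p(N=n)$, and fix $w\in\{e^{-R},\gamma\}$. Divide $[0,1]$ into $m$ equal cells. Mark each cell other than the first independently with probability $p$. Set $V=0$ on the first cell and on the marked cells, and $V=\log(1/w)$ elsewhere. Let $H$ be the union of the unmarked cells, including the first.

\paragraph{Reduction to polynomials.}
Whether $N=n$, and if so whether $Y\in H$, can be decided by revealing at most $n+1$ marks. Averaged over the marks, $\p(N=n,Y\in H)$ and $\p(N=n)$ therefore have the form
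$$
\sum_{j=0}^{n+1}\beta_j\binom{n+1}{j}p^j(1-p)^{n+1-j},\qquad\beta_j\in[0,1].
$$
Each coefficient $\beta_j$ for the first event is at most the corresponding one for the second. They agree at $j=0$, since an output in an unmarked cell lies in $H$. Let $m\to\infty$ along a diagonal subsequence on which all coefficients converge, and call the limiting polynomials $b_n$ and $c_n$.

Suppose $p+(1-p)w>\gamma$. By the law of large numbers, $V\in\mathcal{V}(\gamma,R)$ with probability tending to one, and $\mu(H)$ converges in probability to
$$
g(p)=\frac{(1-p)w}{p+(1-p)w}.
$$
Thus $c_n=\omega_n$ on an interval, hence identically, and all the coefficients of $c_n$ equal $\omega_n$. It follows that
\begin{equation}\label{eq:bern}
b_n(p)\ge\omega_n(1-p)^{n+1}\quad(p\in[0,1]),\qquad
|b_n(z)|\le\omega_n(|z|+|1-z|)^{n+1}\quad(z\in\mathbb{C}).
\end{equation}
For $V$ in the class, exactness gives $0\le\mu(H)-\p(N\le l,Y\in H)\le\sum_{n>l}\omega_n$. Letting $m\to\infty$ and then $l\to\infty$,
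\begin{equation}\label{eq:sum}
\sum_n b_n(p)=g(p)\qquad\text{whenever }p+(1-p)w>\gamma .
\end{equation}

\paragraph{Part 1.}
Take $w=e^{-R}$ and $p=\gamma$. By \eqref{eq:bern}, \eqref{eq:sum} and Jensen's inequality,
$$
e^{-R}/\gamma\ge g(\gamma)\ge(1-\gamma)^{\E N+1}\ge e^{-2\gamma(\E N+1)} .
$$
Now use $\log(1/\gamma)\le R/2$.

\paragraph{Part 2.}
Take $w=\gamma$ and $s=\gamma/(1-\gamma)\le2\gamma\le1$, so that $g(z)=s(1-z)/(z+s)$. Fix $n$ with $\omega_n>0$. Every realization of $V$ lies in the class. Averaging \eqref{eq:close} and passing to the limit gives $|b_n/\omega_n-g|\le\eta g$ on $[0,1]$. Define
$$
F(z)=(z+s)\,b_n(z)/\omega_n-s(1-z).
$$
Then $|F|\le\eta s$ on $[0,s]$, and $|F(-s)|\ge s$. By \eqref{eq:bern}, $|F(z)|\le20s\,e^{18s(n+1)}$ for $|z|\le9s$.

Let $\rho=3+2\sqrt2$. The map $u\mapsto s(2+u+1/u)/4$ sends the unit circle to $[0,s]$, the point $-\rho$ to $-s$, and the circle $|u|=\rho^2$ into $\{|z|\le9s\}$. Hadamard's three-circle theorem, applied to $F$ composed with this map on the radii $1,\rho,\rho^2$, gives
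$$
s^2\le\eta s\cdot20s\,e^{18s(n+1)} .
$$
This is the claimed bound. Exact independence would make it hold for every $\eta>0$, which is impossible.

\paragraph{Part 3.}
Take $w=e^{-R}$. By \eqref{eq:bern}, $\sum_nb_n$ converges uniformly on $\{|z|+|1-z|<e^\theta\}$, a complex neighborhood of $[0,1]$. The identity theorem extends \eqref{eq:sum} to all of $[0,1]$. Therefore
$$
\frac{p}{p+(1-p)e^{-R}}=1-g(p)\le\sum_n\omega_n\bigl(1-(1-p)^{n+1}\bigr)\le p\,(\E N+1).
$$
Divide by $p$ and let $p\to0$.

\paragraph{Part 4.}
Take $w=e^{-R}$ and $p=0$. As $m\to\infty$, the acceptance probability of a proposal tends to $e^{-R}$. The sampler cannot stop before its first acceptance, so
$$
\sum_{n\le l}\omega_n=\sum_{n\le l}c_n(0)\le1-(1-e^{-R})^l .
$$
Summing the resulting bounds on $\p(N>l)$ over $l\ge0$ gives $\E N\ge e^R$. \qed

\subsection{Proof of Corollary \ref{cor:convex}}

Replace $V$ by $V-V(y_0)+GD$ for a public $y_0\in\Y$, so that we may take $R=2GD$. Put $\sigma=1/(16G\sqrt d)\le D$. From $y$, draw $w\sim N(y,\sigma^2I)$ and propose $y'$ from $N(w,\sigma^2I)$ conditioned on $\Y$. With $\phi$ the $N(0,\sigma^2I)$ density and $\ell(w)=\int_\Y\phi(w-z)\,dz$, this proposal has the symmetric density
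$$
q(y,y')=\operatorname{vol}(\Y)\int\frac{\phi(w-y)\phi(w-y')}{\ell(w)}\,dw .
$$

\paragraph{The density bound.}
The set $y+(\sigma/D)(\Y-y)$ lies in $\Y$ and within distance $\sigma$ of $y$. Using $(u+\sigma)^2\le\frac32u^2+3\sigma^2$,
$$
\ell(w)\ge\operatorname{vol}(\Y)\,(\sigma/D)^d(2\pi\sigma^2)^{-d/2}\exp\Bigl(-\frac{3|w-y|^2}{4\sigma^2}-\frac32\Bigr).
$$
Integration gives $q(y,y)\le M:=e^{3/2}(\sqrt2D/\sigma)^d$. By Cauchy--Schwarz, $q\le M$ everywhere.

\paragraph{Overlap of transitions.}
Let $c$ be the projection of $w$ onto $\Y$. By convexity,
$$
\int_\Y\phi(c+s(z-c)-w)\,dz\le s^{-d}\ell(w)\qquad(0<s\le1),
$$
with equality at $s=1$. Comparing derivatives there gives $\E[\langle y'-w,y'-c\rangle\mid w]\le d\sigma^2$. Since $\langle c-w,y'-c\rangle\ge0$, we get $\E|y'-c|^2\le d\sigma^2$. Also $|c-y|\le|w-y|$. Hence $\E|y'-y|\le2\sigma\sqrt d$, and $r(y)\le2G\sigma\sqrt d=1/8$.

The proposals from $y$ and $z$ differ in total variation by at most $|y-z|/(2\sigma)$. So $P(y,\cdot)$ and $P(z,\cdot)$ differ by at most $1/2$ when $|y-z|\le\sigma/2$.

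\paragraph{The spectral gap.}
We use the standard conductance argument, which rests on two published facts.
\begin{itemize}
\item If a convex body of diameter at most $D$ is partitioned into measurable sets $A_1,A_2,A_3$, and $\mu$ is log-concave on it, then $\mu(A_3)\ge(2/D)\operatorname{dist}(A_1,A_2)\min\{\mu(A_1),\mu(A_2)\}$ \cite{df,ls}.
\item For a reversible kernel, write $Q(A)=\int_AP(y,A^c)\,\mu(dy)$. If $Q(A)\ge\Phi\mu(A)$ whenever $\mu(A)\le1/2$, then the spectrum of $P$ on mean-zero functions lies in $[-1,1-\Phi^2/8]$ \cite{lawler}.
\end{itemize}
Let $\mu(A)\le1/2$. Put $A_1=\{y\in A:P(y,A^c)<1/4\}$ and $A_2=\{y\notin A:P(y,A)<1/4\}$, and let $A_3$ be the rest of $\Y$. By the overlap bound, $\operatorname{dist}(A_1,A_2)\ge\sigma/2$. If $\mu(A_1)<\mu(A)/2$ or $\mu(A_2)<\mu(A^c)/2$, then $Q(A)=Q(A^c)\ge\mu(A)/8$. Otherwise
$$
2Q(A)\ge\mu(A_3)/4\ge\sigma\mu(A)/(8D).
$$
So we may take $\Phi=\sigma/(16D)$. Replacing $q$ by $q/2$ replaces $P$ by $(I+P)/2$. Assumption \ref{as:main} then holds with $\gamma=\Phi^2/16$, so $\gamma^{-1}=O(dG^2D^2)$.

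\paragraph{The unused budget.}
For adjacent $X,X'$, use the original, unshifted potentials to define $u=V_{X'}-V_X+\epsilon/2$. This function takes values in $[0,\epsilon]$ and is $2G$-Lipschitz. By Jensen's inequality,
$$
\log\frac{f_X(y)}{f_{X'}(y)}=u(y)-\log\int e^u\,d\mu_{X'}\le u(y)-\int u\,d\mu_{X'} .
$$
Put $\rho=\min\{1,\epsilon/(8GD)\}$ and $\eta=\min\{1,\epsilon/4\}\rho^de^{-R}$. If $u(y)\le\epsilon/2$, the right side is at most $\epsilon/2\le\epsilon-\eta$. Otherwise $u\ge\epsilon/4$ on $y+\rho(\Y-y)$, a set of $\mu_{X'}$-measure at least $\rho^de^{-R}$, and the right side is again at most $\epsilon-\eta$. Thus $\{\mu_X\}$ is $(\epsilon-\eta)$-DP. Apply Theorem \ref{thm:main} with these values of $R$, $M$, $\gamma$ and $\eta$. \qed

\subsection{Acceptance probabilities alone do not bound the runtime}\label{app:local}

The bound \eqref{eq:srs} is stated in \cite{srs} for all symmetric proposals. Its derivation treats the proposal with an added jump to the atom as symmetric, which it is not. We show that no exact sampler based on loss evaluations satisfies the bound in that generality.

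Divide $[0,1]$ into $m$ equal cells with centers $c_0,\dots,c_{m-1}$. For $1\le j<m$, let
$$
V_j(y)=\theta\min\{|y-c_0|,\,|y-c_j|,\,1/(2m)\}.
$$
These potentials share the zero $c_0$ and have the same normalizing constant. For large $\theta$, the $j$th target gives cell $j$ probability at least $1/3$. The symmetric proposal that adds a uniform increment in $[-1/\theta,1/\theta]$ modulo one has $p_{\mathrm{Accept}}\ge1/e$. With $k=1/2$, \eqref{eq:srs} is then at most $768e$, whatever the value of $m$.

Suppose an exact sampler makes at most $A$ evaluations on average for each $j$, and choose $j$ uniformly. By Markov's inequality, it makes more than $\lfloor6A\rfloor$ evaluations with probability at most $1/6$. Answers outside cell $j$ do not depend on $j$. So the probability that it stops within $\lfloor6A\rfloor$ evaluations and outputs a point of cell $j$ is at most $(6A+1)/(m-1)$. Exactness forces $(6A+1)/(m-1)\ge1/6$, and $A$ must grow linearly with $m$.

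\end{document}
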